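# Which $f$-divergences between hyperboloid distributions have a formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperboloid distributions form an exponential family on the hyperbolic space of dimension $d\ge2$. For $d=2$ they are the Poincaré distributions. Nielsen and Okamura proved that their $f$-divergences depend on three canonical terms, computed several of them, and used Monte Carlo methods for the total variation distance. We determine how far their list of formulae can be extended. We consider convex generators $f$ of polynomial growth, and pairs of parameters whose difference is spacelike.

In the first part, we allow all functions obtained by successively solving linear differential equations, such as Bessel and hypergeometric functions and their integrals. We prove that an $f$-divergence has such a formula, with ingredients meromorphic at some pair of equal concentration, if and only if $f(e^s)$ satisfies a linear differential equation with polynomial coefficients outside a finite set. The total variation distance meets this condition and the Jensen–Shannon divergence does not.

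In the second part, we classify the $f$-divergences which are Liouvillian on some open set of spacelike pairs. In even dimension, their generators are exactly the finite linear combinations of functions $u^\alpha(\log u)^k$. In odd dimension, only the zero divergence is Liouvillian.

## 1 Introduction

### 1.1 Formulae for divergences in hyperbolic models

Statistical work with hyperbolic data requires evaluating divergences between distributions. For the hyperboloid distributions [1, 5] and the Poincaré distributions [17], Nielsen and Okamura [11] reduced every $f$-divergence to a function of three terms. They found this function for the Kullback–Leibler, squared Hellinger and Neyman chi-squared divergences. They found no formula for the total variation distance [11, §4.3]. This leaves open which other generators give a formula.

The related work is as follows.

- In an exponential family, $\int p^{1-\alpha}q^\alpha$ is expressed through the log-normalizer; see for example [10]. Differentiating in $\alpha$ handles $u^\alpha(\log u)^k$. The explicit $f$-divergences of [11] are all of this kind.
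- For Cauchy distributions, the total variation distance and the Jensen–Shannon divergence are elementary [12]. The answer therefore depends on the family.
- The reduction to maximal invariants was extended to general transformation models in [13]. It does not identify the resulting function.
- Lack of analyticity is a known obstruction to formulae for normal mixtures [18]. It does not apply here, since our divergences are analytic on the domain we consider. The non-existence of a Liouvillian formula for one particular entanglement measure is the subject of [20].
- Chen [2] initiated the study of functions whose iterated integrals all remain in one differential field, and treated several special families. See also [3, 15].

### 1.2 Contributions and paper outline

We answer the question in every dimension $d\ge 2$ for two classes of formulae (Theorems 1 and 2). We assume that the generator has polynomial growth, but not that it is smooth or given by a formula.

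In §2, we write the divergence as a one-dimensional integral and state the results. On the leaves of constant concentration singled out in [11], this integral solves the Klein–Gordon equation. Differentiating it in one variable therefore integrates it in another, so any formula for the divergence yields formulae for infinitely many iterated integrals.

In §3, we prove that a function whose iterated integrals lie in one tower of Picard–Vessiot extensions must be D-finite (Theorem 3). In §4, we deduce Theorem 1. In §5, we prove Theorem 2 and show by an example that the leaves alone do not suffice for it. We conclude in §6.

## 2 The $f$-divergences between hyperboloid distributions

### 2.1 A one-dimensional integral

In this subsection, we choose coordinates on pairs of parameters and integrate out all but one variable.

Let $d\ge2$, $\nu=(d-1)/2$ and $[x,y]=x_0y_0-\sum_{i=1}^dx_iy_i$. The sample space is $\mathbb L^d=\{[x,x]=1,\ x_0>0\}$, with the measure $\mu=dx_1\cdots dx_d/x_0$. For $\theta_0>0$ and $|\theta|^2:=[\theta,\theta]>0$, the hyperboloid density $p_\theta$ is proportional to $e^{-[\theta,x]}$. The *leaves* are the level sets of the concentration $|\theta|$. All results for $d=2$ apply to the Poincaré distributions by [11, §3.3].

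Throughout, $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f$ has *polynomial growth*: $|f(u)|\le C(u^b+u^{-b})$ for some $b$ and $C$. We put
$$D_f=\int p_\theta\, f(p_{\theta'}/p_\theta)\,d\mu,\qquad g(s)=f(e^s).$$

A pair is *spacelike* if $[\theta'-\theta,\theta'-\theta]<0$. Any two distinct points of a leaf form such a pair. Up to $\mathrm{SO}_0(1,d)$, a spacelike pair is
$$\theta=m(r,-a,0,\dots,0),\qquad \theta'=m(r,1-a,0,\dots,0),$$
where $m>0$, $a-r<0$ and $a+r>1$. We have
$$m^2=-[\theta'-\theta,\theta'-\theta],\qquad m^2a=[\theta,\theta'-\theta],\qquad m^2(r^2-a^2)=[\theta,\theta].$$
Thus $(m,r,a)$ is an algebraic change of coordinates from the three canonical terms. The pair lies on a leaf if and only if $a=1/2$.

With $\varrho=\sqrt{m^2+s^2}$ and $\omega=\sqrt{r^2-a^2}$, define
$$q(s)=\int_0^\infty t^{d/2-2}e^{-r^2t-(m^2+s^2)/(4t)}\,dt=2\Big(\frac{\varrho}{2r}\Big)^{d/2-1}K_{d/2-1}(r\varrho),$$
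$$U(m,r,a,c)=\int_{\mathbb R}g(c+s)e^{-as}q(s)\,ds,$$
$$W(m,r,a)=\int_{\mathbb R}e^{-as}q(s)\,ds=2\sqrt\pi\int_0^\infty t^{\nu-1}e^{-\omega^2t-m^2/(4t)}dt=4\sqrt\pi\Big(\frac m{2\omega}\Big)^{\nu}K_\nu(m\omega),\tag{1}$$
$$\gamma(m,r,a)=\log W(m,r,a)-\log W(m,r,a-1).$$
Here $K_\nu$ is the modified Bessel function of the second kind. The function $\gamma$ vanishes for $a=1/2$. It is transcendental over $\mathbb C(m,r,a)$, because $\gamma=-\nu\log(r-a)+O(1)$ as $r\downarrow a>1/2$.

Let
$$\hat g_+(\alpha)=\int_0^\infty g(s)e^{-\alpha s}ds,\qquad \hat g_-(\alpha)=\int_{-\infty}^0g(s)e^{-\alpha s}ds.$$
Let $a_+$ be the larger of $1$ and the abscissa of absolute convergence of $\hat g_+$. Let $a_-$ be the smaller of $0$ and that of $\hat g_-$. The set
$$\Omega_f=\{(m,r,a):m>0,\ a-r<a_-,\ a+r>a_+\}$$
is open and convex, and it meets $\{a=1/2\}$. Since $q(s)=e^{-r|s|+O(\log|s|)}$ at infinity, $\Omega_f$ is the interior of the set of spacelike pairs at which $D_f$ is finite.

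**Proposition 1 (Integral representation).** *On $\Omega_f$,*
$$D_f=U(m,r,a,\gamma)/W(m,r,a).\tag{2}$$
*If $a-r<b_-<a_-$ and $a_+<b_+<a+r$, then*
$$U=\sum_\pm\frac1{2\pi i}\int_{\operatorname{Re}\alpha=b_\pm}\hat g_\pm(\alpha)\,W(m,r,a-\alpha)\,e^{\alpha c}\,d\alpha.\tag{3}$$
*In particular, $U$ is real analytic on $\Omega_f\times\mathbb R$.*

*Proof.* Put $\xi=m(x_1,\dots,x_d)$ and $\lambda=\sqrt{m^2+\|\xi\|^2}$. Then $e^{-[\theta,x]}d\mu=m^{1-d}e^{-a\xi_1}\lambda^{-1}e^{-r\lambda}d\xi$. Insert
$$\lambda^{-1}e^{-r\lambda}=(4\pi)^{-1/2}\int_0^\infty t^{-3/2}e^{-r^2t-\lambda^2/(4t)}dt,$$
which is the normal mixture representation of [1], and integrate over $\xi_2,\dots,\xi_d$. Under $p_\theta$, the variable $s=\xi_1$ then has density $e^{-as}q(s)/W$. Since $\log(p_{\theta'}/p_\theta)=\gamma+s$, we get (2).

As a function of $c$, $U$ is the convolution of $g$ with $e^{as}q(s)$. The two-sided Laplace transform of this kernel is $W(m,r,a-\alpha)$, which decays exponentially on vertical lines. Laplace inversion, applied to the two halves of $g$, gives (3) and the analyticity. ∎

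### 2.2 Two classes of formulae

In this subsection, we define what counts as a formula and state the main results.

A function is *D-finite over* a differential field $L$ if its partial derivatives of all orders span a finite-dimensional $L$-vector space. When no field is named, $L$ is the field of rational functions.

**Definition 1.** Consider towers $\mathbb C(m,r,a)=L_0\subset\dots\subset L_n$ of fields of meromorphic germs at a point $p$, where $L_i$ is generated over $L_{i-1}$ by one germ $t_i$ and its derivatives.

1. A function is *of linear type at $p$* if it lies in such a tower with each $t_i$ D-finite over $L_{i-1}$.
2. A function is *Liouvillian at $p$* if it lies in such a tower where each $t_i$ is algebraic over $L_{i-1}$, or has all first derivatives in $L_{i-1}$, or has all logarithmic derivatives in $L_{i-1}$.

The second class contains the elementary functions, the error function, polylogarithms, and the incomplete gamma function used for the entropy in [11]. The first class is a multivariate version of the D$^n$-finite functions [6]. It also contains Bessel and hypergeometric functions, their compositions and their indefinite integrals.

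**Definition 2.** The generator $f$ is *piecewise holonomic* if, outside a finite set, $g$ satisfies a nontrivial linear differential equation with polynomial coefficients.

**Theorem 1 (Divergences of linear type).** *For every $d\ge2$, the following are equivalent.*

1. *$D_f$ is of linear type at some point of $\Omega_f$ with $|\theta|=|\theta'|$.*
2. *$D_f$ is of linear type at every point of $\Omega_f$.*
3. *$f$ is piecewise holonomic.*

**Theorem 2 (Liouvillian divergences).**

1. *Let $d$ be even. Then $D_f$ is Liouvillian at some point of $\Omega_f$ if and only if*
$$f(u)=\sum_{j=1}^Jc_j\,u^{\alpha_j}(\log u)^{k_j},\qquad c_j,\alpha_j\in\mathbb C,\quad k_j\in\mathbb Z_{\ge0}.\tag{4}$$
*In that case $D_f$ is elementary on $\Omega_f$.*
2. *Let $d\ge3$ be odd. Then $D_f$ is Liouvillian at some point of $\Omega_f$ if and only if $f$ is a multiple of $u-1$, that is, $D_f\equiv0$.*

Theorem 2 concerns arbitrarily small open sets. Splitting the parameter space into regions with different formulae therefore does not help.

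**Example 1.** The generator $|u-1|/2$ is piecewise holonomic but not of the form (4). For the Jensen–Shannon divergence, and for Le Cam's generator $(u-1)^2/(u+1)$, the continuation of $g$ is singular at every odd multiple of $\pi i$. A D-finite function of one variable has only finitely many singularities. We obtain the following table.

| Divergence | Linear type at a pair on a leaf | Liouvillian, $d$ even | Liouvillian, $d$ odd |
|---|---|---|---|
| Kullback–Leibler, Hellinger, chi-squared | yes | yes | no |
| Total variation | yes | no | no |
| Jensen–Shannon, Le Cam | no | no | no |

### 2.3 Differential equations

The divergence involves $U$ only on the hypersurface $c=\gamma$. In this subsection, we recover the transverse derivatives of $U$ there.

**Lemma 1.** *The function $U$ satisfies*
$$U_{rm}=rm\,U,\tag{5}$$
$$\begin{aligned}U_{rc}&=aU_r+rU_a,& U_{ac}&=(d-1)U+aU_a+rU_r-mU_m,\\ U_{rr}-U_{aa}&=m^2U-\tfrac{d-1}rU_r,\quad& U_{am}&=m(U_c-aU).\end{aligned}\tag{6}$$

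*Proof.* The integral defining $q$ gives $q_{rm}=rmq$, $q_{rs}=rsq$ and $mq_s=sq_m$. Rescaling $t$ gives $mq_m-rq_r+sq_s=(d-2)q$. Bessel's equation gives $q_{rr}+\frac{d-1}rq_r=(m^2+s^2)q$.

Under the integral defining $U$, the derivative $\partial_a$ is multiplication by $-s$. Also $U_c-aU=-\int g(c+s)e^{-as}q_s\,ds$. Substituting the identities for $q$ gives (5) and (6). ∎

Put $Y_j=(\partial_c^jU)|_{c=\gamma}$, so that $Y_0=WD_f$. Let $\mathcal O$ be the $\mathbb C$-algebra generated by $m$, $r^{\pm1}$, $a$, the derivatives of $\gamma$, $1/\gamma_a$ and $1/(\gamma_a^2-\gamma_r^2)$. Its elements are analytic near $\{a=1/2\}$. Indeed, $\gamma_r=0$ there, and $\gamma_a>0$ because $\log W$ is strictly convex in $a$. Let $\mathcal D=\mathcal O[\partial_m,\partial_r,\partial_a]$.

**Lemma 2.** *The first derivatives of $Y_1/W$ belong to $W^{-1}\mathcal DY_0$. All $Y_j$ and their derivatives belong to $\mathcal DY_0+\mathcal OY_1$.*

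*Proof.* Write $\equiv$ for equality modulo $\mathcal DY_0+\mathcal OY_1$ after restriction to $c=\gamma$. For $z,w\in\{m,r,a\}$, the chain rule gives
$$U_z\equiv0,\qquad \partial_zY_1=U_{zc}+\gamma_zY_2,\qquad U_{zw}\equiv-\gamma_zU_{wc}-\gamma_wU_{zc}-\gamma_z\gamma_wY_2.$$
The first two equations of (6) give $U_{rc}\equiv U_{ac}\equiv0$. The third then gives $(\gamma_a^2-\gamma_r^2)Y_2\equiv0$, and the fourth gives $\gamma_aU_{mc}\equiv0$. Hence $Y_2\equiv0$ and
$$\partial_zY_1=P_zY_0+\lambda_zY_1,$$
where $P_z\in\mathcal D$ and $\lambda_z\in\mathcal O$ do not depend on $g$.

For $g=e^s-1$ we have $Y_0=0$ and $Y_1=W$. Thus $\lambda_z=W_z/W$, which proves the first assertion. The second follows by induction, since each $\partial_c^jU$ also satisfies (6). ∎

## 3 Iterated integrals in Picard–Vessiot towers

In this section, differential fields have one derivation, have constant field $\mathbb C$, and contain an element $x$ with $x'=1$. We write $k^{\rm a}$ for the algebraic closure of $k$.

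A *Picard–Vessiot tower* is a chain $\mathbb C(x)^{\rm a}=k_0\subset\dots\subset k_n$ in which $k_i$ is the algebraic closure of a Picard–Vessiot extension of $k_{i-1}$. Following Chen [2], we call an element $w$ of a differential module *stable* if the module contains $w=w_0,w_1,w_2,\dots$ with $w_{j+1}'=w_j$.

Chen observed that stability restricts the poles of $w$ in a monomial extension [2, Corollary 2.15]. We bound the poles of all the $w_j$ at once, including at infinity, in the spirit of the degree bounds of [16].

**Lemma 3.** *Let $v$ be a discrete valuation on a differential field $L$ such that*
$$v(u'/u)\ge-1\ \text{ for all }u\ne0,\qquad v(u'/u)\le1\ \text{ whenever }v(u)\ne0.\tag{7}$$
*For every nonzero $P\in L[\partial]$ and every $A\in\mathbb Z$, the set $\{v(I):I\in L^\times,\ v(PI)\ge-A\}$ is bounded below.*

*Proof.* If the values $v(u_1),\dots,v(u_l)$ differ pairwise by more than $2l$, then the Wronskian satisfies
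$$v(\operatorname{Wr}(u_1,\dots,u_l))\le\sum_iv(u_i)+l^2.$$
This follows by induction from (7) and the identity $\operatorname{Wr}(u_1,\dots,u_l)=u_1^l\operatorname{Wr}((u_2/u_1)',\dots,(u_l/u_1)')$.

We may take $P$ monic of order $n$. Suppose the set is unbounded below. Choose $I_0,\dots,I_n$ with $v(PI_j)\ge-A$, whose values are less than $-A-n^2-(n+1)^2$ and differ pairwise by more than $2n+2$.

In their Wronskian, replace the last row by $(PI_j)_j$ and expand along it. For some $j$,
$$-A+\sum_{i\ne j}v(I_i)-n^2\le v(\operatorname{Wr}(I_0,\dots,I_n))\le\sum_iv(I_i)+(n+1)^2.$$
This contradicts the choice of $I_j$. ∎

**Theorem 3 (Stable elements).** *If $w$ is stable in the top field of a Picard–Vessiot tower, then $w$ is D-finite over $\mathbb C(x)$.*

*Proof.* **Step 1: refining the tower.** Let $L/k$ be a Picard–Vessiot extension with $k$ algebraically closed. Its group $G$ is connected, and $L$ is the fraction field of a ring $R\cong k\otimes\mathbb C[G]$ with no nontrivial differential ideal [14, Chapter 1].

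Let $B\subset G$ be a Borel subgroup. Then $L^B=k(G/B)$, and $L$ is obtained from $L^B$ by successively adjoining transcendental integrals and exponentials of integrals. So the tower over $\mathbb C(x)$ splits into finitely many steps $L/k$ of three kinds:

- (a) $L/k$ is algebraic;
- (b) $L=k(G/B)$ as above;
- (c) $L=k(t)$, where $t$ is transcendental and $t'\in k$ or $t'/t\in k$.

**Step 2: valuations.** In cases (b) and (c), $L$ is the function field of a smooth projective $k$-variety $X$. We check that the valuation $v$ of each prime divisor satisfies (7). Call $v$ *transversal* if $v(u'/u)=-1$ whenever $v(u)\neq0$, and $v(u'/u)\ge0$ whenever $v(u)=0$.

In case (b), the map $G\to G/B$ is smooth and surjective. Hence $v$ is the restriction of the valuation at a height-one prime of $R$. This prime is not a differential ideal, so the derivative of a uniformizer is a unit. Thus $v$ is transversal.

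In case (c), there are no new constants. Hence no irreducible polynomial divides its derivative, except $t$ in the exponential case. The corresponding valuations are transversal, and the remaining ones are as follows.

- Let $t'/t\in k$, and let $v$ be at $0$ or $\infty$. If $u$ has leading term $\lambda t^n$, then $u'/u$ is regular with value $(\lambda t^n)'/(\lambda t^n)$. This is nonzero for $n\ne0$.
- Let $t'\in k$, and let $v$ be at $\infty$. If $u=\lambda t^n(1+b/t+\cdots)$, then $u'/u=\lambda'/\lambda+(nt+b)'/t+O(t^{-2})$. Here $(nt+b)'\ne0$ for $n\ne0$.

So (7) always holds, and all but finitely many divisors are transversal.

**Step 3: descent.** Let $L/k$ be one of the steps, and let $w$ be stable in a finite-dimensional differential module $N$ over $L$. We claim that $w$ is stable in a finite-dimensional differential $k$-submodule of $N$. Applying this claim from the top of the tower down proves the theorem.

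In case (a), $N$ and $w$ are defined over a finite extension $L'$ of $k$. The normalized trace $L\to L'$ commutes with the derivation. Applied to coordinates, it sends the $w_j$ to a sequence of iterated integrals of $w$ defined over $L'$. This proves the claim.

In cases (b) and (c), integration by parts gives elements $I_b\in N$ with $I_b'=x^bw$ for all $b\ge0$, as in [2, Lemma 2.10]. In a basis of $N$, this reads
$$\partial I_b=MI_b+x^bw$$
for a fixed matrix $M$. At a transversal divisor where $M$ and $w$ are regular, $I_b$ has no pole, because $\partial$ would raise its order.

Only finitely many divisors remain. Differentiating the system and eliminating the other coordinates, we see that each coordinate $I$ of $I_b$ satisfies a scalar equation $PI=h_b$. Here $P\neq0$ does not depend on $b$, and $h_b$ is obtained from $x^bw$ by fixed differential operators. Since $x\in k$, the values $v(h_b)$ are bounded below uniformly in $b$. By Lemma 3, so are the values $v(I)$.

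Thus the poles of all the $I_b$ are bounded by one divisor on $X$. As $X$ is projective, the $I_b$ span a finite-dimensional $k$-space. Redefine
$$w_0=w,\qquad w_{j+1}=\sum_{b=0}^j\frac{(-1)^bx^{j-b}}{b!\,(j-b)!}\,I_b.$$
Then $w_{j+1}'=w_j$. The spaces $N_i=\operatorname{span}_k\{w_j:j\ge i\}$ are finite-dimensional and decreasing, and $\partial N_{i+1}\subset N_i$. They stabilize at a differential $k$-module. By differentiation, this module contains every $w_j$. ∎

**Remark 1.** Theorem 3 fails for arbitrary finitely generated differential fields. The Lambert function $w$, defined by $we^w=x$, is stable in $\mathbb C(x,w)$ but is not D-finite.

## 4 Divergences of linear type

### 4.1 From the generator to the divergence

In this subsection, we prove that (3) implies (2) in Theorem 1.

**Proposition 2.** *If $f$ is piecewise holonomic, then $\hat g_+$, $\hat g_-$ and $U$ are D-finite, and $D_f$ is of linear type at every point of $\Omega_f$.*

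*Proof.* Applied to $g\mathbf 1_{\pm s>0}$, the operator of Definition 2 gives a distribution with finite support. Multiplication by a suitable polynomial kills this distribution. Taking Laplace transforms, we see that $\hat g_\pm$ are D-finite.

Each integrand $\Phi$ in (3) is therefore D-finite. We integrate it by Lipshitz's argument [9]. Fix $z\in\{m,r,a,c\}$. The derivatives $\partial_\alpha^i\partial_z^l\Phi$ with $i+l\le n$ lie in a space of dimension $O(n)$ over $\mathbb C(m,r,a,c)$. So $\Phi$ is killed by a nonzero operator whose coefficients are free of $\alpha$.

Write this operator as $\partial_\alpha^j(P_0+\partial_\alpha P_1)$ with $0\ne P_0\in\mathbb C(m,r,a,c)[\partial_z]$. Multiplying by $\alpha^j$ and integrating by parts gives $P_0\int\Phi\,d\alpha=0$. This holds for each $z$, so $U$ is D-finite.

Now adjoin to $\mathbb C(m,r,a)$ the functions $W(m,r,a)$, $W(m,r,a-1)$ and $\gamma$, in this order. Each is D-finite over the preceding field. Since $\gamma$ is transcendental, we may substitute $c=\gamma$ in the linear relations among the derivatives of $U$. Thus $Y_0$ is D-finite over the resulting field, and $D_f=Y_0/W$. ∎

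### 4.2 Restriction to a leaf

In this subsection, we restrict a formula to a line on which $a=1/2$. This needs an argument, because the ingredients of the formula may be singular there.

Fix $p=(m_0,r_0,1/2)\in\Omega_f$, and let $\ell$ be the line $\{m=m_0,\ a=1/2\}$. Let $\mathcal M$ be the field of meromorphic germs in $r$ at $r_0$. We form towers inside a differential closure of $\mathcal M$, whose constant field is $\mathbb C$. The towers are the same for $\partial_r$ and for $\partial_x$, where $x=r^2$.

**Lemma 4.**

1. *If $D_f$ is of linear type at $p$, then the restrictions to $\ell$ of all its derivatives lie in one Picard–Vessiot tower.*
2. *If $D_f$ is Liouvillian at some point of $\Omega_f$, the same holds with a tower built from algebraic extensions, integrals and exponentials of integrals.*

*Proof.* We use only the derivation $'=\partial_r$. Call a valuation *non-expanding* if $v(u')\ge v(u)$ for all $u$. Its residue field then inherits a derivation. Bars denote residues.

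The meromorphic germs at $p$ embed in $\mathcal M((m-m_0))((a-1/2))$. The lexicographic valuation $v_0$ on this field is non-expanding. The residue of a holomorphic germ is its restriction to $\ell$, and $\bar L_0=\mathbb C(r)$.

(1) Let $u\in L_i$ with $v_0(u)=0$. Write $u=u_1/u_2$, where $u_1,u_2$ lie in a finite-dimensional differential $L_{i-1}$-submodule $N$ of $L_i$. Put $\beta=u_2'/u_2$.

The residues of the integral elements of $N/u_2$ form a $\bar L_{i-1}$-space $\bar N$ of dimension at most $\dim N$. This space contains $1$ and $\bar u$, and it is stable under $\partial+\bar\beta$. If $e\neq0$ satisfies $e'=\bar\beta e$, then $e\bar N$ is stable under $\partial$. So $\bar u=(e\bar u)/e$ lies in a Picard–Vessiot extension of $\bar L_{i-1}$.

Since $\bar L_i/\bar L_{i-1}$ has finite transcendence degree, $\bar L_i$ lies in the algebraic closure of one such extension. The assertion follows by induction on $i$.

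(2) Call a tower of algebraically closed fields *first-order* if each step has the form $k\subset k(t)^{\rm a}$ with $t'\in kt+k$. We first show that the residue tower for a non-expanding valuation $v$ is again first-order.

A residue step has transcendence degree at most one. Suppose it is nontrivial. Then some element of $k(t)$ has a transcendental residue. Moreover, $v(t-b)\in v(k^\times)$ for every $b\in k$, since otherwise $k(t)$ would have residue field $\bar k$.

Factoring that element into linear factors, we find $\tau=(t-b)/b_1$, with $b,b_1\in k$, whose residue is transcendental. Write $\tau'=\lambda\tau+\eta$ with $\lambda,\eta\in k$. Then $\min(v(\lambda),v(\eta))=v(\tau')\ge0$. Hence $\bar\tau'=\bar\lambda\bar\tau+\bar\eta$, as required.

Let $F$ be the field generated over $L_0$ by $D_f$ and its derivatives. Let $L_0\subset\dots\subset L_n$ be a Liouvillian tower containing $F$, and put $E_j=(FL_j)^{\rm a}$.

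If $E_j\ne E_{j-1}$, then $t_j$ is transcendental over $E_{j-1}$. Embed $E_j$ in the field of Puiseux series over $E_{j-1}$, using the variable $t_j$ for an exponential and $1/t_j$ for an integral. This gives a non-expanding valuation on $E_j$ with residue field $E_{j-1}$, on which the residue map is the identity.

Apply these valuations to the tower $(L_i^{\rm a})$ for $j=n,\dots,1$. We obtain a first-order tower from $L_0^{\rm a}$ to $F^{\rm a}$.

Finally, analytic continuation in $\Omega_f$ identifies $F$ with a field of germs at $p$. Iterated Puiseux series extend $v_0$ to a non-expanding valuation on $F^{\rm a}$, with residues in $\mathcal M^{\rm a}$. The residue tower is first-order and contains the required restrictions. Each of its steps is solved by an exponential of an integral and one further integral. ∎

### 4.3 From the divergence to the generator

In this subsection, we complete the proof of Theorem 1.

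Put $x=r^2$, $y=m^2$, $h(s)=g(s)e^{-s/2}$, and
$$H_j(t)=\int_{\mathbb R}s^jh(s)e^{-s^2/(4t)}ds,\qquad j=0,1.$$
On $\{a=1/2\}$, where $\gamma=0$, the functions $V_0=Y_0$ and $V_1=2Y_1-Y_0$ are
$$V_j(x,y)=\int_0^\infty t^{d/2-2-j}H_j(t)\,e^{-xt-y/(4t)}\,dt.\tag{8}$$
Both satisfy the Klein–Gordon equation $4\partial_x\partial_yV=V$, which is (5) in these variables.

**Proposition 3.** *Under either hypothesis of Lemma 4, $f$ is piecewise holonomic.*

*Proof.* Enlarge the tower of Lemma 4 by the Bessel functions occurring in the derivatives of $W$ and $\gamma$ on $\ell$. Then adjoin $(Y_1/W)|_\ell$, which is an integral by Lemma 2. By the same lemma, the enlarged tower contains all the functions
$$w_n=(4\partial_y)^nV_j\big|_{y=m_0^2},\qquad n\ge0.$$
The Klein–Gordon equation gives $\partial_xw_{n+1}=w_n$. By Theorem 3, $V_j(\cdot,m_0^2)$ is D-finite.

If the Laplace transform of a function on $(0,\infty)$ is D-finite, then that function satisfies a nontrivial linear differential equation with polynomial coefficients, in the sense of distributions. By (8), the analytic functions $H_j$ are therefore D-finite.

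Next, $H_j(1/(4z))$ is the Laplace transform at $z$ of
$$\sigma\longmapsto\tfrac12\sigma^{(j-1)/2}\big(h(\sqrt\sigma)+(-1)^jh(-\sqrt\sigma)\big).$$
So this function also satisfies such an equation. It is a classical solution away from the finitely many zeros of the leading coefficient. Thus the even and odd parts of $h$ are D-finite on each of finitely many intervals covering all but finitely many points. The same holds for $g$, and a common left multiple of the operators gives Definition 2. ∎

Propositions 2 and 3 prove Theorem 1.

## 5 Liouvillian divergences

### 5.1 Odd dimensions

In this subsection, we prove Theorem 2(2). Here $\nu$ is an integer. By Liouville's theorem, Bessel's equation of order $\nu$ has a nonzero Liouvillian solution only if $\nu\in\frac12+\mathbb Z$; see [19, Chapter IV] and [8].

Suppose $D=D_f$ is Liouvillian at some point. On $\{a=1/2\}$, use the coordinates $(m,\omega)$. By (5), both $W$ and $WD$ satisfy $V_{\omega m}=\omega mV$. With $R=(K_\nu'/K_\nu)(m\omega)$, this gives
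$$\Big(D_{\omega m}-\frac\nu\omega D_m+\frac\nu mD_\omega\Big)+R\,(mD_m+\omega D_\omega)=0.$$
On each line $m=m_0$, both expressions in parentheses are Liouvillian by Lemma 4(2), whereas $R$ is not. Hence both vanish.

The second equation says that $D$ is a function of $z=m/(2\omega)$. The first then becomes $(z\partial_z)^2D+2\nu z\partial_zD=0$. So $D=A+Bz^{-2\nu}$ for some constants $A$ and $B$.

By (1), (8), the identity $K_{-\nu}=K_\nu$ and uniqueness of Laplace transforms,
$$\frac{H_0(t)}{2\sqrt{\pi t}}=e^{t/4}(A+Bt^{-2\nu}).$$
The left side tends to $h(0)=0$ as $t\to0$. Thus $A=B=0$.

So $D_f$ vanishes at a pair whose likelihood ratio has full support in $(0,\infty)$. Subtracting from $f$ a supporting line at $1$ leaves a nonnegative continuous function with zero expectation. Hence $f$ is a multiple of $u-1$. The converse is clear. ∎

### 5.2 Even dimensions

In this subsection, we prove Theorem 2(1). Now $W$ is $e^{-m\omega}$ times a rational function of $m$ and $\omega$. For a generator of the form (4), Proposition 1 gives the elementary expression
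$$D_f=\sum_jc_j\,\partial_\alpha^{k_j}\left[e^{\alpha\gamma}\,\frac{W(m,r,a-\alpha)}{W(m,r,a)}\right]_{\alpha=\alpha_j}.$$

Conversely, assume from now on that $D_f$ is Liouvillian at some point of $\Omega_f$. By Propositions 3 and 2, the functions $\hat g_\pm$ and $U$ are D-finite.

Call a finite-dimensional differential module over $k$ *solvable* if all its composition factors over $k^{\rm a}$ have rank one. This property passes to subquotients and extensions. We use the following consequence of the Lie–Kolchin theorem, valid for one or several commuting derivations [8, Chapter VI], [14, §1.5 and Appendix D]: a finite-dimensional differential $k$-module contained in a Liouvillian extension of $k$ with constant field $\mathbb C$ is solvable.

We first remove the constraint $c=\gamma$.

**Lemma 5.** *For all $(m,r,a)$ in a nonempty open subset of $\Omega_f$, the function $c\mapsto U(m,r,a,c)$ generates a solvable module over $\mathbb C(c)$.*

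*Proof.* Let $k=\mathbb C\big(m,r,a,\omega,\sqrt{r^2-(a-1)^2}\big)$. This field contains the first derivatives of $\gamma$. The derivations
$$\delta_z=\partial_z+\gamma_z\partial_c,\qquad z\in\{m,r,a\},$$
commute with each other and with $\partial_c$. Substituting $c=\gamma$ gives an isomorphism $k(c)\cong k(\gamma)$ which takes $\delta_z$ to $\partial_z$. In particular, the $\delta$-constants of $k(c)^{\rm a}$ are $\mathbb C$.

Let $N$ be the $k(c)$-span of all derivatives of $U$. Let $N_j\subset N$ consist of the elements vanishing to order greater than $j$ on $c=\gamma$. These are $\delta$-submodules with intersection zero.

By Lemma 2, restriction to $c=\gamma$ embeds $N/N_0$ in a Liouvillian extension of $k(\gamma)$. Moreover, $\partial_c^{j+1}$ induces an embedding of $\delta$-modules $N_j/N_{j+1}\to N/N_0$. Hence $N$ is solvable as a $\delta$-module.

Now let $S$ be a simple subquotient of $k(c)^{\rm a}\otimes N$ for all four derivations, and let $n$ be its rank. It contains a vector $e\neq0$ spanning a rank-one $\delta$-submodule $\chi$. The vectors $\partial_c^je$ span $S$. Filtering by $j$ shows that every $\delta$-composition factor of $S$ is isomorphic to $\chi$.

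Twist $S$ by the rank-one module whose connection form is $-1/n$ times that of $\det S$. Then $\chi^{\otimes n}$ becomes trivial. Since the base field is algebraically closed, so does $\chi$.

The $\delta$-horizontal vectors now form a nonzero finite-dimensional $\mathbb C$-space preserved by $\partial_c$. An eigenvector spans a submodule for all four derivations. Thus $n=1$.

It follows that the minimal operator of $U$ in $k(c)[\partial_c]$ is a product of first-order operators with algebraic coefficients. This factorization specializes at all $(m,r,a)$ in a nonempty open subset of $\Omega_f$. ∎

The next step combines two classical ideas: the Fourier transform of differential modules [7], and divergent series as an obstruction to solvability, as in Ramis's theory [14, Chapter 8]. An *exponential polynomial* is a function killed by a nonzero differential operator with constant coefficients.

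**Lemma 6.** *For some $(m,r,a)\in\Omega_f$, the function $u(c)=U(m,r,a,c)$ is an exponential polynomial.*

*Proof.* **Step 1: choice of parameters.** Let $\Lambda_0\in\mathbb C(\alpha)[\partial_\alpha]$ be a nonzero operator killing both $\hat g_\pm$. In the open set of Lemma 5, choose $r$ and $a$ so that $\beta_\pm=a\pm r$ are not singular points of $\Lambda_0$.

Let $\Delta\subset\mathbb C$ be a simply connected domain containing $\beta_\pm$ and no singular point. Let $\mathcal H$ be the field of meromorphic functions on the double cover of $\Delta$ defined by
$$\zeta^2=r^2-(\alpha-a)^2.$$
Write $\iota$ for the involution $\zeta\mapsto-\zeta$, and put $\mathbb F=\mathbb C(\alpha,\zeta)$.

Let $A\subset\mathcal H$ be the $\mathbb F$-span of the solutions of $\Lambda_0$ and their derivatives. The differential modules $A_\pm=e^{\pm m\zeta}A$ are exchanged by $\iota$.

Suppose they share a composition factor of rank $n$. Taking determinants, $\mathbb Fe^{2nm\zeta}$ is isomorphic to one of finitely many modules which do not depend on $m$. The modules $\mathbb Fe^{\lambda\zeta}$, $\lambda\in\mathbb C$, are pairwise non-isomorphic, so this happens for only finitely many $m$. Choose any other $m$ allowed by Lemma 5. Then $A_+\cap A_-=0$.

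**Step 2: an odd solution.** Put $E(\alpha)=W(m,r,a-\alpha)\in\mathbb Fe^{-m\zeta}$. The monic least common left multiple of $E\Lambda_0E^{-1}$ and its $\iota$-conjugate has coefficients in $\mathbb C(\alpha)$. Clear its denominators to obtain an operator $\Lambda$. It has a fundamental system of solutions in $A_+\oplus A_-$.

Identify the Weyl algebras $\mathcal W=\mathbb C[\alpha,\partial_\alpha]=\mathbb C[c,\partial_c]$ by $\alpha=\partial_c$ and $\partial_\alpha=-c$. Integration by parts in (3) gives $\Lambda u=0$. Hence $\mathcal Wu$ is a quotient of $\mathcal W/\mathcal W\Lambda$, and it has finite length [4, Chapter 10].

Suppose $u$ is not an exponential polynomial. Then $\mathcal Wu$ has a simple subquotient $S$ without $\mathbb C[\alpha]$-torsion. The module $\mathbb C(\alpha)\otimes S$ is a nonzero subquotient of the differential module defined by $\Lambda$.

Since $\Lambda$ has a full set of solutions in $\mathcal H$, this subquotient has a nonzero homomorphism to $\mathcal H$, and every such homomorphism is induced by a solution of $\Lambda$. Its values therefore lie in $A_+\oplus A_-$.

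Projecting, and applying $\iota$ if necessary, we get a nonzero homomorphism $\varphi:S\to A_+$. Then $\psi=\varphi-\iota\varphi$ is nonzero, hence injective. Its values are odd under $\iota$.

Choose a nonzero value $\rho$ of $\psi$. After multiplying by a power of $\alpha-\beta_+$, we have near $\beta_+$
$$\rho=\sum_{n\ge0}\rho_n(\alpha-\beta_+)^{n+1/2}.$$

**Step 3: convergence.** The termwise map
$$(\alpha-\beta_+)^\lambda\longmapsto e^{\beta_+c}\,\frac{c^{-\lambda-1}}{\Gamma(-\lambda)},\qquad\lambda\in\tfrac12+\mathbb Z,$$
is injective and $\mathcal W$-linear. Composed with $\psi$, it embeds $S$ in the space of formal series $e^{\beta_+c}c^{1/2}\mathbb C((1/c))$.

So $\mathbb C(c)\otimes S$ is nonzero and simple. It is solvable by Lemma 5. A simple module remains semisimple over $\mathbb C(c)^{\rm a}$, so it becomes a direct sum of rank-one modules there.

Extend the embedding linearly over $\mathbb C(c)^{\rm a}$, viewed as a field of convergent Puiseux series in $1/c$. A generator of a rank-one summand is sent to $e^{\beta_+c}$ times a Puiseux series which is either zero or has an algebraic logarithmic derivative. Such a series converges.

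Thus every series in the image of $S$ converges. In particular, $\sum_n\rho_nc^{-n}/\Gamma(-n-\frac12)$ converges for large $c$. Since $1/|\Gamma(-n-\frac12)|=\Gamma(n+\frac32)/\pi$, we get $|\rho_n|\le C^{n+1}/n!$.

Therefore $\rho^2=(\alpha-\beta_+)\Phi^2$ with $\Phi$ entire, and $\rho^2$ has even order at $\beta_-$. But $\rho$ is odd, so it equals $\zeta$ times a meromorphic function on $\Delta$. Hence $\rho^2$ has odd order at $\beta_-$. This is a contradiction. ∎

*End of the proof of Theorem 2(1).* Fix the parameters of Lemma 6. Put $\tilde q(s)=e^{as}q(s)$, so that $u=g*\tilde q$.

The transform $E$ of $\tilde q$ has no zero in the strip $|\operatorname{Re}\alpha-a|<r$, because $K_\nu$ has none in the right half-plane [19, §15.7]. By (3), the exponents of $u$ have real parts in $[a_-,a_+]$. So $u=g_0*\tilde q$ for an exponential polynomial $g_0$ with the same exponents.

Let $G_\pm=(g-g_0)\mathbf 1_{\pm s>0}$, and put
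$$w=G_+*\tilde q=-G_-*\tilde q.$$
Both $we^{-b_+c}$ and $we^{-b_-c}$ are integrable. The Laplace transform $\hat w$ is therefore bounded and continuous on $b_-\le\operatorname{Re}\alpha\le b_+$, and holomorphic inside.

The functions $\hat G_+$, $\hat w/E$ and $-\hat G_-$ glue to an entire function. It is bounded outside this strip and is $O(e^{C|\alpha|})$ inside it. By the Phragmén–Lindelöf principle it is bounded, hence constant. It tends to $0$ as $\alpha\to+\infty$, so it vanishes.

Thus $g=g_0$, which is (4). ∎

### 5.3 An example on the leaves

In this subsection, we show that the open set in Theorem 2(1) cannot be replaced by the set of pairs on a common leaf.

**Example 2.** Let $d$ be even, let $h_0(s)=|s|\max(s^2-1,0)^{5/2}$, and put
$$f(u)=(u-1)\log u+\varepsilon\sqrt u\,h_0(\log u).$$
The function $h_0$ is $C^2$, and with $s=\log u$,
$$f''(u)=u^{-3/2}\Big(2\cosh\tfrac s2+\varepsilon\big(h_0''(s)-\tfrac14h_0(s)\big)\Big).$$
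So $f$ is convex for small $\varepsilon>0$. It is not of the form (4), and therefore $D_f$ is Liouvillian at no point of $\Omega_f$.

The first term of $f$ gives the Jeffreys divergence, which is elementary. For $a=1/2$, the substitution $s^2=1+\sigma^2$ in (2) shows that the second term contributes
$$\varepsilon\,\frac{(\partial_a^6W)(\sqrt{m^2+1},r,0)}{W(m,r,1/2)}.$$
Hence the restriction of $D_f$ to pairs of equal concentration is elementary.

## 6 Conclusion

For generators of polynomial growth and spacelike pairs, we have determined how far the formulae of [11] extend. In even dimension, and in particular for the Poincaré distributions, the power divergences and their derivatives in the exponent already give every Liouvillian $f$-divergence. In odd dimension, there is no nonzero one.

Allowing solutions of linear differential equations, meromorphic at a pair on a leaf, gives exactly the piecewise holonomic generators. These include the total variation distance, which (2) expresses as a single integral of a Bessel function. They exclude the Jensen–Shannon divergence.

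Three cases are not treated here: formulae valid only for pairs that are not spacelike, formulae of linear type whose ingredients are not meromorphic at any pair on a leaf, and formulae involving solutions of nonlinear differential equations. Remark 1 shows that the last case needs a different argument.
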